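# Bicriteria guarantees for a compact formulation of capacitated lot-sizing and scheduling with metric sequence-dependent setups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a compact formulation of the capacitated lot-sizing and scheduling problem with sequence-dependent setups can be from an actual production plan. We assume that setup costs and times are time-invariant and satisfy the triangle inequality, that each setup fits in a period, and that the other costs are non-speculative. We combine the time-flow formulation of Lee and Lee with one flow per demand, and round its linear programming (LP) relaxation in randomized polynomial time. The resulting plan costs at most $\kappa\Gamma$ times the LP bound, where $\kappa$ is the largest cost ratio between a setup and its reverse, and $\Gamma$ is polylogarithmic for fixed $\varepsilon>0$. The plan fits in $1+\varepsilon$ times the capacity once setup times, which may be arbitrarily asymmetric, are divided by $\Gamma$. No such guarantee holds if either flow is omitted, or for the intersection of all single-period and single-item convex hulls. Finally, unless P = NP, no polynomial-time relaxation improves $\kappa$ to $\kappa^{1-\delta}$ for a fixed $\delta>0$, even with zero setup times and polylogarithmically enlarged capacity.

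**Keywords:** Production, Lot-sizing and scheduling, Sequence-dependent setup, Extended formulation, Approximation algorithm

## 1. Introduction

### 1.1. Problem description

The *lot-sizing and scheduling problem with sequence-dependent setups* (LSP-SQ) asks how much of each item a machine should make in each period, and in what order. Changing from one item to another costs money and uses capacity, by amounts that depend on both items. The machine keeps its setup from one period to the next, and demand can be met from stock or backlogged.

Formulations of LSP-SQ are usually compared with one another. Lee & Lee (2023) derived the `S-STAR` inequalities and an equivalent time-flow formulation from the single-period substructure. On their multi-period instances without item-specific production bounds, it attains on average 99.95% of the bound given by the single-period convex hulls. We address the question behind such comparisons: does any compact formulation have an LP relaxation that is always close to a real plan?

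Our contributions concern time-invariant setups that satisfy the triangle inequality and fit in a period, with non-speculative costs. First, we add one flow per demand to the time-flow formulation and prove a bicriteria guarantee (Theorem 2.2). With symmetric setup costs, the loss is polylogarithmic in cost and setup time, and only $1+\varepsilon$ in production capacity. Asymmetry of the setup costs multiplies the cost bound by their asymmetry ratio $\kappa$. Second, we show that the exponent of $\kappa$ is optimal among all polynomial-time relaxations unless P = NP (Theorem 5.1). Third, we show that both flows are needed, and that even complete descriptions of the single-period and single-item substructures leave an infinite gap (Proposition 2.3).

### 1.2. Literature review

Our formulation is built from known ideas. The assignment of production to demands is due to Krarup & Bilde (1977), and the time flow is taken from Lee & Lee (2023). The demand flows are a multi-period version of the multi-commodity flows of Wong (1980), which Sarin et al. (2011) used for sequencing in lot-sizing. For one item, the cuts they imply are start-up inequalities of the kind studied by Wolsey (1989). Gicquel & Minoux (2015) gave multi-product inequalities for a small bucket model, and Akartunalı et al. (2016) studied two-period closures. These studies do not bound the worst-case gap of LSP-SQ.

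Approximation guarantees are known for neighboring problems. Levi et al. (2008) and Li (2017) obtained constant factors for capacitated multi-item lot-sizing with one joint setup cost per period and no sequencing. For uncapacitated inventory routing, Fukunaga et al. (2014) used tree embeddings, and Bosman & Olver (2020) obtained the factor $O(\log\log T)$ for $T$ periods. There the vehicle returns to a depot in every period, so nothing is carried over.

The closest result with a persistent machine state is due to Gao et al. (2020). They gave an $O(\log n)$-approximation for the symmetric traveling salesman problem on $n$ sites with time windows and unbounded speed. In general metrics with bounded speed, their bicriteria results require specially structured windows. These ratios are better than ours on the problems they cover. We know of no earlier guarantee that combines sequence-dependent costs, carryover, capacities, and general holding and backlogging costs.

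### 1.3. Mathematical formulation of LSP-SQ

We use the notation of Lee & Lee (2023), with unit production times. The items are $\mathcal I=\{1,\dots,I\}$ and the periods are $\mathcal T=\{1,\dots,T\}$. A dummy item $0$ opens and closes each period. Let $\mathcal A$ and $\mathcal A_0$ be the sets of ordered pairs of distinct elements of $\mathcal I$ and $\mathcal I_0=\mathcal I\cup\{0\}$, and let $E(S)$ be the set of arcs inside $S$.

The data are demands $d_{it}$, capacities $K_t>0$, setup costs $sc_{ij}$, setup times $st_{ij}$, and unit holding, backlogging and production costs $hc_{it},bc_{it},pc_{it}$. All are nonnegative rationals, and arcs at $0$ have zero cost and time. The variables $x,s,b$ denote production, stock and backlog, with $s_{i0}=b_{i0}=0$. The variables $y,z$ select items and setups.

$$\min\ \sum_{t}\sum_{i}(hc_{it}s_{it}+bc_{it}b_{it}+pc_{it}x_{it})+\sum_t\sum_{(i,j)\in\mathcal A}sc_{ij}z_{ijt}\tag{1a}$$

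subject to, for all $i\in\mathcal I$ and $t\in\mathcal T$,

$$s_{i,t-1}-b_{i,t-1}+x_{it}=d_{it}+s_{it}-b_{it},\tag{1b}$$

$$\sum_{j}x_{jt}+\sum_{(j,k)\in\mathcal A}st_{jk}z_{jkt}\le K_t,\qquad x_{it}\le K_ty_{it},\tag{1c}$$

$$\sum_j z_{0jt}=1,\qquad \sum_{j\in\mathcal I_0\setminus\{i\}}z_{jit}=\sum_{j\in\mathcal I_0\setminus\{i\}}z_{ijt}=y_{it},\qquad z_{i0t}=z_{0i,t+1}\ \ (t<T),\tag{1d}$$

$$x,s,b\ge0,\quad y,z\text{ binary},\quad\text{every selected cycle contains }0.\tag{1e}$$

A *plan* satisfies (1b), (1d) and (1e), and has $x_{it}>0$ only if $y_{it}=1$. It is *feasible* if it also satisfies (1c). We assume throughout:

- **(A1)** Both $sc$ and $st$ are time-invariant and satisfy the triangle inequality on $\mathcal I$, and $st_{ij}\le K_t$ for all $i,j,t$.
- **(A2)** Costs are non-speculative: $pc_{it}+hc_{it}\ge pc_{i,t+1}$ and $pc_{i,t+1}+bc_{it}\ge pc_{it}$ for $t<T$.

The *asymmetry ratio* $\kappa\in[1,\infty]$ is the least number with $sc_{ij}\le\kappa\, sc_{ji}$ for all $(i,j)\in\mathcal A$. The multi-period test instances of Lee & Lee (2023) without item-specific bounds satisfy (A1) and (A2) with $\kappa\le2$.

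Section 2 gives the formulation and the main theorem. Section 3 decomposes a fractional solution, and Section 4 rounds it. Section 5 proves the hardness result, and Section 6 concludes.

## 2. Extended Formulation

### 2.1. Time flows and demand flows

A *demand* is a pair $r=(i,\tau)$ with $d_r:=d_{i\tau}>0$, and we write $i(r)=i$. Producing all of $r$ in period $t$, or never producing it, costs respectively

$$H_r(t)=d_r\Big(pc_{it}+\sum_{u=t}^{\tau-1}hc_{iu}+\sum_{u=\tau}^{t-1}bc_{iu}\Big),\qquad H_r(\infty)=d_r\sum_{u=\tau}^{T}bc_{iu}.$$

By (A2), $H_r$ is nonincreasing on $[1,\tau]$ and nondecreasing on $[\tau,T]$. Hence each set $W_r(\theta)=\{t\in\mathcal T:H_r(t)\le\theta\}$ is an interval.

Let $\xi_{rt}\ge0$ be the fraction of $r$ assigned to $t\in\mathcal T\cup\{\infty\}$. The formulation `(DF)` minimizes $\sum_{r,t}H_r(t)\xi_{rt}+\sum_{t}\sum_{\mathcal A}sc_{ij}z_{ijt}$ over binary $y,z$, subject to (1d) and

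$$\sum_{t\in\mathcal T\cup\{\infty\}}\xi_{rt}=1,\qquad x_{it}=\sum_{r:\,i(r)=i}d_r\xi_{rt},\tag{2a}$$

$$\sum_{j}(w_{jit}-st_{ji}z_{jit})-x_{it}=\sum_jw_{ijt},\qquad st_{ij}z_{ijt}\le w_{ijt}\le K_tz_{ijt},\qquad w_{0it}=K_tz_{0it},\tag{2b}$$

$$\sum_j(f^r_{jit}-f^r_{ijt})=\xi_{rt}\mathbf 1[i=i(r)],\qquad 0\le f^r_{ijt}\le z_{ijt},\qquad f^r_{i0t}=f^r_{0i,t+1}\ \ (t<T).\tag{2c}$$

The sums run over $j\in\mathcal I_0\setminus\{i\}$, and the bounds apply to all arcs of $\mathcal A_0$. Constraints (2b) are the time-flow formulation `(TF2)` of Lee & Lee (2023). There are $O(I^3T^2)$ variables and constraints. We write $z(\mathtt{DF})$ for the LP bound.

For $S\subseteq\mathcal I$ and an interval $J=[u,v]$, let $\mathrm{in}(S,J)$ be the total $z$-value during $J$ of arcs from $\mathcal I\setminus S$ to $S$. Define $\mathrm{out}(S,J)$ for the opposite direction, and set

$$\mu_t(S)=\sum_{i\in S}z_{0it},\qquad M(S,J)=\mu_u(S)+\mathrm{in}(S,J),\qquad \varphi(S,J)=\mathrm{in}(S,J)+\mathrm{out}(S,J).$$

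We also write $K(J)=\sum_{t\in J}K_t$ and $\xi_r(J)=\sum_{t\in J}\xi_{rt}$. By (1d),

$$\mu_{t+1}(S)=\mu_t(S)+\mathrm{in}(S,\{t\})-\mathrm{out}(S,\{t\}).$$

Thus $M(S,J)$ cannot decrease when $J$ is enlarged. Moreover, $M(\mathcal I,J)=1$.

**Proposition 2.1.** *Formulation `(DF)` has the same optimal value as (1). Its LP relaxation satisfies*

$$\sum_{i\in S}x_{it}+\sum_{(i,j)\in E(S)}st_{ij}z_{ijt}\le K_t\,M(S,\{t\}),\tag{3}$$

$$\xi_r(J)\le M(S,J)\qquad\text{whenever } i(r)\in S.\tag{4}$$

*Proof.* Summing the balance equations (2b) over $S$ gives (3), a weakening of `S-STAR`. Summing those of (2c) over $S\times J$ cancels the carryover terms inside $J$, and $0\le f^r\le z$ gives (4).

Given a feasible plan, delete surplus production and assign the rest to demands first in, first out. On each selected arc, let $w$ be the capacity left in the period, and let $f^r$ be the fraction of $r$ produced later in the plan. This solves `(DF)` at no greater cost. Conversely, (3) implies (1c). In an integer solution it also forbids production on cycles that avoid $0$, so these cycles can be deleted. The resulting plan costs at most the objective value. □

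### 2.2. Strength of the formulation

For $\varepsilon\in(0,1]$, put

$$L=\log_2\frac{2I\,K(\mathcal T)}{\varepsilon\min_tK_t}.$$

With constant capacities, $L=\log_2(2IT/\varepsilon)$.

**Theorem 2.2.** *Assume (A1) and (A2). There are a factor $\Gamma=O(L^5/\varepsilon^4)$ and a randomized algorithm, polynomial in the input size and $1/\varepsilon$, with the following property. Suppose that a solution of the LP relaxation of `(DF)` costs at most $Z$ when each $sc_{ij}$ is replaced by $\max\{sc_{ij},sc_{ji}\}$. Then, with probability at least $1/2$, the algorithm turns it into a plan of cost at most $\Gamma Z$ that satisfies*

$$\sum_ix_{it}+\frac1\Gamma\sum_{(i,j)\in\mathcal A}st_{ij}z_{ijt}\le(1+\varepsilon)K_t\qquad\forall t\in\mathcal T.\tag{5}$$

*In particular, if $\kappa$ is finite, one obtains such a plan of cost at most $\kappa\Gamma\,z(\mathtt{DF})$.*

With zero setup times, the plan is feasible for capacities $(1+\varepsilon)K_t$. In general it is feasible for capacities $2\Gamma K_t$, of which production uses at most $(1+\varepsilon)K_t$.

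The next proposition shows that neither flow can be omitted. The *single-period hull* is the convex hull of the feasible vectors $(x,y,z)$ of one period. The *single-item hull* of $i$ is the convex hull of the projections of feasible plans onto $(x_{it},s_{it},b_{it},y_{it},z_{0it},z_{i0t})_{t\in\mathcal T}$.

**Proposition 2.3.** *The following occur under (A1) and (A2) with $\kappa=1$.*

1. *The intersection of all single-period and single-item hulls has value $0$, while every plan costs at least $1$, whatever its capacity use.*
2. *With (2b) replaced by (1c), the LP bound of `(DF)` is at most $2$, while every plan feasible for capacities $\beta K_t$, $\beta\ge1$, costs at least $T/(4\beta)$. Here setup times are zero and $I=T+2$.*

*Proof.* See Appendix A. □

## 3. Structure of a Fractional Solution

Fix a fractional solution as in Theorem 2.2. We regard $\mu_t$ as a distribution of the machine's state. The difficulty is that a small part of this mass can stay far from the rest, producing for a long time without paying for setups. A real machine must either travel back and forth or leave the other items unattended. We will let it leave them unattended at random, and use (4) to show that the LP has paid for the resulting earliness and lateness.

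It suffices to treat $\varepsilon$ below a small absolute constant and to prove (5) with $1+O(\varepsilon)$. We assume $Z>0$ until the end of Section 4. All implied constants are absolute.

### 3.1. Boxes

Put $\Lambda=2^{10L}Z$, and define a symmetric metric by

$$c_{ij}=\min\{\max\{sc_{ij},sc_{ji}\},\Lambda\}+\frac{Z}{IT}\qquad(i\ne j).$$

Since $y\le1$, the fractional setups have $c$-cost at most $2Z$. The ratio of the largest to the smallest distance is $2^{O(L)}$. If a sequence has $c$-cost below $\Lambda$, its true setup cost is at most its $c$-cost.

**Lemma 3.1** (Fakcharoenphol et al., 2004). *For a metric $c$ on $I$ points, one can sample in polynomial time successively finer partitions $\mathcal P_0=\{\mathcal I\},\dots,\mathcal P_h$, ending in singletons, with $h$ logarithmic in the ratio of the largest to the smallest distance. Sets in $\mathcal P_k$ have diameter at most $D_k=2^{-k}D_0$. For each pair $i,j$, the expected sum of $D_k$ over the partitions separating them is $O(\log 2I)\,c_{ij}$.*

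Here $h=O(L)$. Let $\Phi_k=\sum_{S\in\mathcal P_k}\varphi(S,\mathcal T)$. By Markov's inequality, with probability at least $0.9$,

$$\sum_kD_k\Phi_k=O(L)Z.\tag{6}$$

Fix partitions satisfying (6).

Halve $\mathcal T$ repeatedly, as evenly as possible, down to single periods. Call the resulting intervals, including $\mathcal T$, *blocks*. Two blocks are nested or disjoint, and each period lies in $O(L)$ blocks.

For a set $S$ and a block $Q=[a,b]$, the *mass* of $(S,Q)$ is $m=\mu_a(S)$. The pair is *calm* if $\varphi(S,Q)\le\varepsilon m$. In that case every interval $J=[u,v]\subseteq Q$ satisfies

$$\mu_u(S)-\mathrm{out}(S,J)\ge(1-\varepsilon)m,\qquad M(S,J)\le(1+\varepsilon)m.\tag{7}$$

A calm pair is *heavy* if $m>2/3$, and *light* otherwise.

We generate *boxes* recursively, starting with the heavy box $(\mathcal I,\mathcal T)$ at level $0$. Let $(S_0,Q_0)$ be a heavy box at level $k-1<h$. For each $S\in\mathcal P_k$ contained in $S_0$, create the following children at level $k$:

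- the box $(S,Q)$ for each maximal block $Q\subseteq Q_0$ such that $(S,Q)$ is calm;
- the *busy* box $(S,\{t\})$ for each remaining period $t\in Q_0$.

The light boxes, the busy boxes and the heavy boxes of level $h$ partition $\mathcal I\times\mathcal T$. A calm box with $Q=\mathcal T$ is called *permanent*.

**Proposition 3.2.** *The sum of $D_{k-1}M(S,Q)$ over all non-permanent boxes, where $k$ is the level of the box, is $O(L^2/\varepsilon)Z$.*

*Proof.* Let $A_k$ be the total mass of the non-permanent boxes of level $k$, so that $A_0=0$. Consider such a box $(S,Q)$, with mass $m$ and parent $(S_0,Q_0)$. There are three cases.

- It is busy. Then $m\le\varphi(S,Q)/\varepsilon$.
- It is calm and $Q\ne Q_0$. Let $Q'=[a',b']$ be the block directly above $Q$. Then $(S,Q')$ is not calm, so $m\le\mu_{a'}(S)+\varphi(S,Q')\le2\varphi(S,Q')/\varepsilon$.
- It is calm and $Q=Q_0$. Then the parent is not permanent, and the masses of its children of this kind sum to at most its own.

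For fixed $S\in\mathcal P_k$, the boxes have disjoint intervals, and each $Q'$ occurs at most twice. Each period lies in $O(L)$ blocks. Therefore $A_k\le A_{k-1}+O(L/\varepsilon)\Phi_k$. Since $D_k$ decreases geometrically,

$$\sum_{k\ge1}D_{k-1}A_k=O(L/\varepsilon)\sum_kD_k\Phi_k.$$

Now use $M(S,Q)\le m+\varphi(S,Q)$ and (6). □

By (7), a heavy box whose interval contains $t$ has $\mu_t(S)>1/2$. There is thus at most one such box per level, and these boxes form a chain. Let $p_t$ be the lowest-numbered item in the deepest of them. We call $p_1,\dots,p_T$ the *backbone*.

**Proposition 3.3.** *The backbone has $c$-cost $O(L^2/\varepsilon)Z$.*

*Proof.* Suppose $p_t\ne p_{t+1}$. Let $k-1$ be the level of the deepest heavy box containing both periods. The step costs at most $D_{k-1}$. Some heavy box of level $k$ contains exactly one of the two periods, and we charge the step to it. This box is not permanent, has mass above $2/3$, and is charged at most twice. Apply Proposition 3.2. □

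For a nonempty interval $W$, consider the light boxes whose intervals contain $W$. Their item sets are disjoint. Let $m(W)$ be their total mass, and let $F(W)$ be the set of items in none of them. Every arc entering $F(W)$ from another item leaves one of these sets. Hence (7) gives

$$0\le M(F(W),W)\le1-(1-\varepsilon)\,m(W).\tag{8}$$

The following consequence says that light mass which stays put during $W$ forces part of *every* demand out of $W$.

**Proposition 3.4.** *For every demand $r$ and nonempty interval $W$, we have $m(W)\le5(1-\xi_r(W))$.*

*Proof.* If $i(r)\in F(W)$, combine (4) and (8). Otherwise $i(r)$ belongs to one of the light boxes, so (4) and (7) give $\xi_r(W)\le\frac23(1+\varepsilon)\le\frac34$. By (8), $m(W)\le1/(1-\varepsilon)\le\frac54$. □

### 3.2. Cells

We regroup the boxes into *cells*. A cell has an item set $U$ and an interval $J$. It also has a *span*, which is a block containing $J$, a *carrier* $V\supseteq U$, and a *radius* $D$.

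**(a)** For each non-permanent light box $(S,[a,b])$ of level $k$, cut $[a,b]$ into the maximal intervals $J$ on which both $\lfloor\log_{1+\varepsilon}K([a,t])\rfloor$ and $\lfloor\log_{1+\varepsilon}K([t,b])\rfloor$ are constant in $t$. There are $O(L/\varepsilon)$ of them. Each gives a cell with $U=V=S$, span $[a,b]$ and $D=D_{k-1}$.

**(b)** For each period $t$ and level $k$ having busy boxes, form one cell whose set $U$ is the union of their item sets. Its interval and span are $\{t\}$, and $D=D_{k-1}$. Set $V=U$ if $M(U,\{t\})\le1$, and $V=\mathcal I$ otherwise.

**(c)** For each heavy box $(\{i\},Q)$ of level $h$ and each $t\in Q$, form a cell with $U=\{i\}$, interval and span $\{t\}$, $V=\mathcal I$ and $D=0$.

The sets $U\times J$ partition the part of $\mathcal I\times\mathcal T$ outside the permanent light boxes. The set $U\cup\{p_t:t\in J\}$ has diameter at most $D$. Indeed, in (a) and (b) it lies in the item set of the unique heavy parent, and in (c) it is a single item.

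If $J=[u,v]$ and $[a,b]$ is any interval containing the span, the construction gives

$$K([a,v])\le(1+\varepsilon)K([a,u]),\qquad K([u,b])\le(1+\varepsilon)K([v,b]).\tag{9}$$

Associate with each cell the quantities

$$M=M(V,J),\qquad C=\sum_{t\in J}\sum_{(i,j)\in E(V)}c_{ij}z_{ijt},\qquad X=\sum_{t\in J}\sum_{i\in U}x_{it}.$$

**Proposition 3.5.** *We have $\sum_{\text{cells}}(C+MD)=O(L^3/\varepsilon^2)Z$. Moreover, for each period $t$,*

$$\sum_{\text{cells}:\,t\in J}M=O(L),\qquad\sum_{\text{cells}:\,t\in J}\frac{X}{K(J)}\le1+3\varepsilon.$$

*Proof.* The cells of type (a) containing $t$ have disjoint carriers, and at most $h+1$ other cells contain $t$. Hence $\sum C\le2(h+2)Z$. By (7) and (8), the values $M$ of the cells containing $t$ sum to $O(L)$.

A light box $(S,Q)$ gives $O(L/\varepsilon)$ cells, each with $M\le M(S,Q)$. For a cell of type (b), $M$ is at most the sum of $M(S,\{t\})$ over its busy boxes. Proposition 3.2 therefore bounds $\sum MD$ as claimed.

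Finally, (3) and (7) give $X/K(J)\le(1+\varepsilon)m$ for a cell of type (a). The other cells containing $t$ have $J=\{t\}$ and disjoint item sets inside $F(\{t\})$. By (3) and (8), they contribute at most $1-(1-\varepsilon)m(\{t\})$ together. The total is at most $1+2\varepsilon\, m(\{t\})\le1+3\varepsilon$. □

## 4. Rounding Algorithm

### 4.1. Production runs

We first filter the solution in the manner of Lin & Vitter (1992). Let $Z_r=\sum_{t\in\mathcal T\cup\{\infty\}}H_r(t)\xi_{rt}$, so that $\sum_rZ_r\le Z$. If $H_r(\infty)\le Z_r/\varepsilon$, leave $r$ unmet. Otherwise call $r$ *active* and put $W_r=W_r(Z_r/\varepsilon)$. Markov's inequality gives $\xi_r(W_r)\ge1-\varepsilon$.

By (4) and (7), the item of an active demand lies in no permanent light box. The intervals of the cells containing this item therefore partition $\mathcal T$. The *share* of $r$ in such a cell is $q=\xi_r(J\cap W_r)$. Discard shares below $\varepsilon/T$. The remaining shares of $r$ sum to at least $1-2\varepsilon$.

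Within each cell, divide the demands into $O(L)$ *classes*. Class $\sigma\in\{1,\frac12,\frac14,\dots\}$ contains those with $\sigma/2<q\le\sigma$.

We sequence each class using two known results. Grouping by fractional coverage and then splitting off follows Nagarajan & Ravi (2011). Cutting the resulting tour follows Haimovich & Rinnooy Kan (1985).

**Lemma 4.1** (Frank, 1989; Jackson, 1988). *In an Eulerian directed multigraph, the arcs entering and leaving any node can be paired and replaced by shortcuts without decreasing the arc-connectivity between any two other nodes.*

**Lemma 4.2** (Svensson et al., 2020; Traub & Vygen, 2022). *Let $\ell\ge0$ be possibly asymmetric lengths satisfying the triangle inequality. One can find in polynomial time a tour whose length is at most a constant times the minimum length of a circulation that sends at least one unit out of every nonempty proper node set.*

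A *lot* is a quantity of one demand, and a *run* is a sequence of lots. The setup cost and time of a run count only the changes between its consecutive lots.

**Proposition 4.3.** *For each cell and nonempty class $\sigma$, the full amounts $d_r$ of its demands can be divided, in polynomial time, among $O(M/\sigma)$ runs. Each run has total quantity at most $K(J)$ and setup time at most $K(J)$. Their total $c$-cost is $O((C+MD)/\sigma)$.*

*Proof.* Call the items of these demands *terminals*, and write $J=[u,v]$. Define $g$ on $V\cup\{0\}$ by $g_{ij}=\sum_{t\in J}z_{ijt}$ for $i,j\in V$, and by

$$g_{0i}=z_{0iu}+\sum_{t\in J}\sum_{j\in\mathcal I\setminus V}z_{jit},\qquad g_{i0}=z_{i0v}+\sum_{t\in J}\sum_{j\in\mathcal I\setminus V}z_{ijt}.$$

By (1d), this is a circulation, and $M$ units pass through $0$. By (4), a set $S\subseteq V$ containing a terminal has inflow $M(S,J)\ge\sigma/2$. Hence $M\ge\sigma/2$, and every cut separating two terminals carries at least $\sigma/2$ in each direction. Summing (3) for $V$ over $J$ shows that $X$ and the setup time of $g$ are both at most $MK(J)$.

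Scale $g$ to an integer multigraph, apply Lemma 4.1 to every non-terminal node including $0$, and scale back. This gives a circulation $g'$ on the terminals whose cuts all carry at least $\sigma/2$. Its arcs stand for walks that together use at most $g$.

An arc whose walk avoids $0$ has no greater cost or time than that walk. The other arcs have total value at most $M$, and each has cost at most $D$ and time at most $K(J)$. Thus $g'$ has cost at most $C+MD$ and time at most $2MK(J)$.

If there are at least two terminals, then $D>0$, and we apply Lemma 4.2 to

$$\ell_{ij}=\frac{c_{ij}}{C+MD}+\frac{st_{ij}}{2MK(J)}.$$

The circulation $2g'/\sigma$, which need not be computed, has length at most $4/\sigma$. We obtain an order of the terminals with cost $O((C+MD)/\sigma)$ and time $O(MK(J)/\sigma)$. For one terminal this is trivial.

The class has total amount $\sum d_r\le2X/\sigma\le2MK(J)/\sigma$. Lay out its demands and the setups between them along a line, in the order found. Cut the line at multiples of $K(J)$, and keep only setups lying between two lots of the same piece. This gives $1+O(M/\sigma)=O(M/\sigma)$ runs. □

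### 4.2. Sampling

Let $\gamma$ be a sufficiently large constant times $L/\varepsilon^2$. Independently for each run, take a Poisson number of copies with mean $\gamma\sigma$, where $\sigma$ is its class. In each copy, multiply every lot by $q/(\gamma\sigma)\le1/\gamma$, where $q$ is the share of its demand. We call these copies *jobs*. A job inherits the interval, span and radius of its cell.

**Proposition 4.4.** *With probability at least $0.9$, the following hold.*

1. *Every active demand $r$ receives at least $(1-3\varepsilon)d_r$.*
2. *For every $t$, the sum of (quantity)$/K(J)$ over the jobs with $t\in J$ is at most $1+4\varepsilon$.*
3. *For every $t$, there are $O(\gamma L^2)$ jobs with $t\in J$.*

*Proof.* Let $Y$ be a sum of independent Poisson variables with weights in $[0,B]$, and let $\mathbb EY\le\nu$. For $0<\eta\le1$, the Chernoff bound gives

$$\Pr(|Y-\mathbb EY|>\eta\nu)\le2e^{-\eta^2\nu/(3B)}.$$

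In (1), the fraction received has mean in $[1-2\varepsilon,1]$ and weights at most $1/\gamma$. In (2), the jobs of a cell have expected total quantity at most $X$. The mean is therefore at most $1+3\varepsilon$ by Proposition 3.5, and the weights are again at most $1/\gamma$. In (3), a cell gives $O(\gamma LM)$ jobs in expectation, so the mean is $O(\gamma L^2)$. A union bound over at most $3IT$ events completes the proof. □

Assume these events hold. Rescale the lots of each active demand, by a factor at most $1/(1-3\varepsilon)$, so that they sum to $d_r$.

Each job will be executed twice, with each of its lots produced in only one of the executions. One execution needs setup time at most $2K(J)$, including the change to its first item. With setup times divided by $\Gamma$, the two executions together take at most the job's quantity plus $4K(J)/\Gamma$. Call this its *duration*.

Take $\Gamma$ to be a sufficiently large constant times $L^5/\varepsilon^4$. By Proposition 4.4, the sum of (duration)$/K(J)$ over the jobs with $t\in J$ is at most $\rho:=1+9\varepsilon$. Multiplying by $K_t$ and summing over an interval $W$ gives

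$$\sum_{\text{jobs}:\,J\subseteq W}\text{duration}\le\rho K(W).\tag{10}$$

### 4.3. Scheduling

Call the inclusion-maximal spans of the sampled jobs *phases*. Since spans are blocks, the phases are disjoint, and each job belongs to one. Give period $t$ the length $(1+\varepsilon)\rho K_t$. In a phase $[a,b]$, execute its jobs, with intervals $J=[u,v]$, in two passes, each without idle time:

- The *early pass* starts at the beginning of period $a$ and takes the jobs in nondecreasing order of $v$.
- The *late pass* finishes at the end of period $b$ and takes the jobs in nondecreasing order of $u$.

Produce the lots of demand $r$ in the early pass if $H_r(a)\le H_r(b)$, and in the late pass otherwise.

**Proposition 4.5.** *The passes do not overlap. A job with interval $[u,v]$ has its early execution within $[a,u]$ and its late execution within $[v,b]$. The schedule yields a plan satisfying (5) with $1+O(\varepsilon)$, with the same production in each period and no greater setup cost.*

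*Proof.* By (10), both passes together take at most $\rho K([a,b])$. By (9) and (10), the early execution ends at most $\rho K([a,v])\le(1+\varepsilon)\rho K([a,u])$ after the phase begins. Likewise, the late execution starts at most $\rho K([u,b])\le(1+\varepsilon)\rho K([v,b])$ before the phase ends.

To obtain a plan, split lots at period boundaries and assign each setup to the period in which it starts. This adds at most $K_t/\Gamma$ to period $t$. Each period now has a walk that starts at the last item of the previous period.

Process the periods in order. Keep the first and last entries of the walk and one occurrence of every other item, and merge the lots of each item. By (A1), neither cost nor time increases. If the result is a nontrivial closed walk, move its last setup to the front of the next period, or delete it if $t=T$. Every period then has a simple path. It receives at most one extra setup, which adds at most another $K_t/\Gamma$. □

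### 4.4. Proof of Theorem 2.2

It remains to bound the cost. In the expectations below, costs are counted as zero if the events of Proposition 4.4 fail.

*Setup costs.* Consider the following walk. Outside the phases, it follows the backbone. In a phase $[a,b]$, it follows $p_a,\dots,p_b$, making a round trip from $p_v$ through each job. It then returns to $p_a$ and follows the backbone again, making a round trip from $p_u$ through each job.

The scheduled sequence is a subsequence of this walk. Since $c$ is a symmetric metric, its $c$-cost is at most

$$3\,c(\text{backbone})+2\sum_{\text{jobs}}\big(c(\text{job})+2D\big).$$

By Proposition 4.3, each class contributes $O(\gamma)(C+MD)$ to the expected sum. There are $O(L)$ classes per cell. By Propositions 3.3 and 3.5, the expected total is

$$O(L^2/\varepsilon)Z+O(\gamma L)\cdot O(L^3/\varepsilon^2)Z=O(L^5/\varepsilon^4)Z.\tag{11}$$

*Other costs.* For an active demand $r$, let $G_r$ be the largest value of $H_r$ over the periods in which $r$ is produced. Consider a lot of $r$ in a job of phase $[a,b]$. Its share is positive, so the job's interval contains some $t\in W_r$. By Proposition 4.5, the two executions lie in $[a,t]$ and $[t,b]$. Since sublevel sets of $H_r$ are intervals, the lot is produced in periods where $H_r$ is at most

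$$\max\big\{Z_r/\varepsilon,\ \min\{H_r(a),H_r(b)\}\big\}.$$

Suppose $G_r>\theta\ge Z_r/\varepsilon$. Then some phase $[a,b]$ meets the interval $W_r(\theta)$ while neither $a$ nor $b$ belongs to it. So $W_r(\theta)$ lies strictly inside this phase. The phase has more than one period, and is therefore the interval of a light box that gave at least one job.

A light box of mass $m$ has $O(L/\varepsilon)$ cells, each giving $O(\gamma Lm)$ jobs in expectation. A union bound and Proposition 3.4 yield

$$\Pr(G_r>\theta)\le O(L^3/\varepsilon^3)\,m(W_r(\theta))\le O(L^3/\varepsilon^3)\big(1-\xi_r(W_r(\theta))\big).$$

If $G_r>H_r(\infty)$, cancel the production of $r$. The demand then costs at most $\min\{G_r,H_r(\infty)\}$ in either case. For $\theta<H_r(\infty)$, the quantity $1-\xi_r(W_r(\theta))$ is the sum of $\xi_{rt}$ over all $t\in\mathcal T\cup\{\infty\}$ with $H_r(t)>\theta$. Its integral over $0\le\theta<H_r(\infty)$ is at most $Z_r$. Hence

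$$\mathbb E\min\{G_r,H_r(\infty)\}\le Z_r/\varepsilon+O(L^3/\varepsilon^3)Z_r.\tag{12}$$

An inactive demand costs at most $Z_r/\varepsilon$.

*Total cost.* Apply Markov's inequality to the total bounded by (11) and (12). With probability at least $0.7$, inequality (6) and the events of Proposition 4.4 hold, and this total is $O(L^5/\varepsilon^4)Z$. We have $L^5/\varepsilon^4\le2^{9L}$ and $2^L\ge1/\varepsilon$, so the total is below $\Lambda$ for small $\varepsilon$. It therefore also bounds the true cost, which is at most $\Gamma Z$.

If $Z=0$, run the algorithm with a positive $Z$ for which $\Gamma Z$ is below every positive $sc_{ij}$ and $H_r(t)$. The proof bounds a sum of such coefficients by $\Gamma Z$, so all of them vanish. Finally, symmetrizing multiplies the setup costs by at most $\kappa$, which gives the last statement of the theorem. □

## 5. Asymmetric Setup Costs

The factor $\kappa$ arose from a simple symmetrization. We now show that its exponent cannot be improved.

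**Theorem 5.1.** *Fix $\delta\in(0,1)$. Consider instances satisfying (A1) and (A2), with zero setup times, constant capacity $K$, time-invariant costs and $\kappa=I\ge T$. Given a number $Z_0$, it is NP-hard to distinguish between the following cases.*

1. *Some feasible plan costs at most $Z_0$.*
2. *For all $\alpha,\beta\ge1$ with $\alpha\beta\le\kappa^{1-\delta}$, every plan feasible for capacity $\beta K$ costs more than $\alpha Z_0$.*

*Proof.* We reduce from precoloring extension on interval graphs, which is NP-complete (Biró et al., 1992). We are given a set $V$ of $p$ intervals and $N\le p$ colors, with some intervals already colored. The task is to color the rest so that intervals of the same color are disjoint.

*Construction.* Put

$$K=p+1,\qquad n=(64NK)^{\lceil2/\delta\rceil},\qquad\kappa=nK,\qquad Z_0=2N\kappa,\qquad B=3nZ_0.$$

With $Y=64NK$ and $k=\lceil2/\delta\rceil$, we have

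$$\kappa^{1-\delta}\le Y^{(k+1)(1-\delta)}\le Y^{k-1}<\frac{n}{32NK}.\tag{13}$$

For $j=1,\dots,n$, create a separator item $e_j$ and a copy $V_j$ of $V$. Partially order these $I=nK$ items by

$$e_1\prec V_1\prec e_2\prec V_2\prec\dots\prec e_n\prec V_n.$$

Inside $V_j$, one interval precedes another if it lies wholly to its left. A setup from $i$ to $i'$ costs $1$ if $i\prec i'$. Otherwise it costs $\kappa$ and is called *expensive*. Transitivity gives the triangle inequality, and the asymmetry ratio is $\kappa$.

There are $N$ rounds of $n$ periods each. Write $(g,j)$ for period $j$ of round $g$. Production costs are zero, and the demands are as follows.

- Item $e_j$ has unit demand in $(g,j)$ for every $g$, with holding and backlogging cost $B$.
- An item of $V_j$ precolored $g$ has unit demand in $(g,j)$, with holding and backlogging cost $B$.
- Every other item has unit demand in the last period, with holding cost $0$ and backlogging cost $B$.

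*If the coloring extends.* In period $(g,j)$, produce $e_j$ and then the items of color $g$ in $V_j$, from left to right. This is feasible and incurs only setup costs. Each round is a chain, and one expensive setup separates consecutive rounds. The cost is at most $N(I+\kappa)=Z_0$.

*If case 2 fails.* Take a plan with capacity $\beta K$ and cost at most $\alpha Z_0$, where $\alpha\beta\le\kappa^{1-\delta}$. Since $\alpha\le n$, the stocks and backlogs charged at rate $B$ sum to at most $1/3$. Hence each separator and precolored item is produced in every period in which it has demand. Also, at least $2/3$ of a unit of every item is produced.

There are at most $2\alpha N$ expensive setups. Call a period *dirty* if it is first or last in its round, or if it or an adjacent period contains an expensive setup. Call it *clean* otherwise. At most $6\alpha N+2N\le8\alpha N$ periods are dirty.

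If $(g,j)$ is clean, the sequence is increasing throughout periods $(g,j-1)$, $(g,j)$ and $(g,j+1)$. It contains $e_{j-1}$ in the first of them and $e_{j+1}$ in the last. All items of period $(g,j)$ therefore lie weakly between these two separators. Consequently, a clean period that produces an item of $V_j$ has the form $(g,j)$ or $(g,j+1)$.

Call $j$ *bad* if some period $(g,j)$ or $(g,j+1)$ is dirty, or if dirty periods produce at least half a unit of $V_j$ in total. In particular, $j=n$ is bad. By (13), the number of bad indices is at most

$$8\alpha N(2+2\beta K)\le32\alpha\beta NK<n.$$

Choose $j$ that is not bad. Every item of $V_j$ is produced in $(g,j)$ or $(g,j+1)$ for some $g$. Give it such a color $g$, choosing the prescribed one for precolored items. These two periods contain no expensive setup, so items of the same color form a chain and their intervals are disjoint. The coloring extends. □

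**Corollary 5.2.** *Fix $\delta\in(0,1)$. Unless P = NP, there is no polynomial-time computable lower bound $z$ on the optimum of (1) with the following property: every instance satisfying (A1) and (A2), with finite $\kappa$, zero setup times and constant capacity $K$, has a plan of cost $\kappa^{1-\delta}\,\mathrm{polylog}(IT)\,z$ that is feasible for capacity $\mathrm{polylog}(IT)\,K$.*

*Proof.* Apply Theorem 5.1 with $\delta/2$. On its large instances, the product of the polylogarithmic factors is at most $\kappa^{\delta/2}$. Testing whether $z\le Z_0$ would then distinguish the two cases. □

## 6. Conclusion

Under (A1) and (A2), time flows and demand flows together give a compact formulation with a bicriteria guarantee for LSP-SQ. The time flow limits how much a fractional machine state can produce. The demand flows limit how much of any one demand it can serve. Up to polylogarithmic factors, the loss in cost is at most the asymmetry ratio of the setup costs, and its exponent is optimal unless P = NP.

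The guarantee relaxes the capacities, and we do not claim that $\Gamma$ is tight or small enough for direct use. It remains open whether a constant speed-up of setups suffices in (5). Item-specific production bounds, for which Lee & Lee (2023) introduced the `U-STAR` inequalities, are not covered. We have not tested `(DF)` computationally.

## References

Akartunalı, K., Fragkos, I., Miller, A. J., & Wu, T. (2016). Local cuts and two-period convex hull closures for big-bucket lot-sizing problems. *INFORMS Journal on Computing*, 28, 766–780.

Biró, M., Hujter, M., & Tuza, Z. (1992). Precoloring extension. I. Interval graphs. *Discrete Mathematics*, 100, 267–279.

Bosman, T., & Olver, N. (2020). Improved approximation algorithms for inventory problems. In *IPCO 2020*. arXiv:1912.00101.

Fakcharoenphol, J., Rao, S., & Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 485–497.

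Frank, A. (1989). On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41, 179–194.

Fukunaga, T., Nikzad, A., & Ravi, R. (2014). Deliver or hold: Approximation algorithms for the periodic inventory routing problem. In *APPROX/RANDOM 2014*.

Gao, J., Jia, S., Mitchell, J. S. B., & Zhao, L. (2020). Approximation algorithms for time-window TSP and prize collecting TSP problems. In *Algorithmic Foundations of Robotics XII*. Springer.

Gicquel, C., & Minoux, M. (2015). Multi-product valid inequalities for the discrete lot-sizing and scheduling problem. *Computers & Operations Research*, 54, 12–20.

Haimovich, M., & Rinnooy Kan, A. H. G. (1985). Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10, 527–542.

Jackson, B. (1988). Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *Journal of Graph Theory*, 12, 429–436.

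Krarup, J., & Bilde, O. (1977). Plant location, set covering and economic lot size: An $O(mn)$-algorithm for structured problems. In *Numerische Methoden bei Optimierungsaufgaben, Band 3*.

Lee, Y., & Lee, K. (2023). Valid inequalities and extended formulations for lot-sizing and scheduling problem with sequence-dependent setups. *European Journal of Operational Research*. doi:10.1016/j.ejor.2023.03.003.

Levi, R., Lodi, A., & Sviridenko, M. (2008). Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research*, 33, 461–474.

Li, S. (2017). Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In *SODA 2017*. arXiv:1610.02056.

Lin, J.-H., & Vitter, J. S. (1992). ε-approximations with minimum packing constraint violation. In *STOC 1992*.

Nagarajan, V., & Ravi, R. (2011). The directed orienteering problem. *Algorithmica*, 60, 1017–1030.

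Sarin, S. C., Sherali, H. D., & Yao, L. (2011). New formulation for the high multiplicity asymmetric traveling salesman problem with application to the Chesapeake problem. *Optimization Letters*, 5, 259–272.

Svensson, O., Tarnawski, J., & Végh, L. A. (2020). A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6).

Traub, V., & Vygen, J. (2022). An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM Journal on Computing*, 51, 139–173.

Wolsey, L. A. (1989). Uncapacitated lot-sizing problems with start-up costs. *Operations Research*, 37, 741–747.

Wong, R. T. (1980). Integer programming formulations of the traveling salesman problem. In *IEEE International Conference on Circuits and Computers*.

## Appendix A. Proof of Proposition 2.3

Both examples have two families of items and zero production costs. A setup costs $0$ within a family and $1$ between families.

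*Part 1.* Let $T=2$ and $K_t=3$, and let all setup times be $1$. Family $k\in\{1,2\}$ is $\{a_k,i_k,a_k'\}$. The only demands are one unit of each $i_k$ in period 2. Holding costs are $0$ and backlogging costs are $1$. Every plan changes family or leaves a whole demand unmet, so it costs at least $1$.

Let plan $P_k$ follow $a_k,i_k,a'_k$ in period 1 and the reverse order in period 2, producing one unit of $i_k$ in each period. Average the vectors $(x,y,z)$ of $P_1$ and $P_2$. Hold half a unit of each $i_k$ after period 1, and set all other stocks and backlogs to zero. This point satisfies (1b), has cost $0$, and lies in both single-period hulls.

On the variables of $a_k$ or $a_k'$, the point is the average of $P_1$ and $P_2$. On those of $i_k$, it is the average of two other feasible plans. The first follows $P_k$ in period 1 and then stays at $a'_k$. The second stays at $a'_k$ in period 1 and follows $P_k$ in period 2. The point therefore lies in every single-item hull.

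*Part 2.* Let $K_t=2$, with zero setup times. The first family is $\{a,a'\}$, where $a$ has unit demand in every period and holding and backlogging cost $3T$. The second family has $T$ items, each with unit demand in period $T$, holding cost $0$ and backlogging cost $3T$.

Let plan $P_t$ go from $a$ to $a'$ in odd periods and back in even periods, producing one unit of $a$ in each. In period $t$, it passes through the whole second family on the way and produces all its demand. Each $P_t$ costs $2$, has $x\le y$, and admits $\xi$ and $f$ satisfying (2a) and (2c). The average of $P_1,\dots,P_T$ produces two units per period, so it also satisfies (1c). The LP bound is thus at most $2$.

A plan of cost below $T$ must produce $a$ in every period, and at least $T/2$ units of the second family. With capacity $2\beta$, at least $T/(4\beta)$ periods then contain both families. Each of these periods costs at least $1$. □
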